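# Recursive Training of Operator Corrections Converges at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned operator correction is meant to replace an expensive forward model inside a variational regularisation method. The existing convergence theory assumes that the correction is accurate wherever the solver uses it, and leaves open whether training on the solver's own output converges. We give a safeguarded recursive training scheme that converges for every pair of bounded linear operators and every convex regulariser for which the accurate problem is coercive. It uses one forward and one adjoint evaluation per measurement, and needs neither ground truth images nor accurate reconstructions. The remaining model error acts as additional noise, whose total is at most twice the model error bound times the nuclear norm of the matrix of unknown images. No training method can improve this guarantee by more than a factor of two. For random images we determine the minimax error up to a factor of six, for every covariance spectrum. We also obtain optimal rates for model errors with decaying singular values, and the optimal cost of training on a hierarchy of models.

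## 1. Introduction

Variational reconstruction calls the forward model and its adjoint many times for each measurement. When the model involves a wave simulation or photon transport, one would like to pay for it only during a training phase and then reconstruct with a corrected cheap model.

Let $A,\widetilde A:X\to Y$ be bounded linear operators between real separable Hilbert spaces. Here $A$ is accurate and expensive, $\widetilde A$ is cheap, and $E=A-\widetilde A$ is the model error. Given a new measurement $y$, the aim is to solve

$$\min_{x\in X}\ \tfrac12\|Ax-y\|^2+\lambda R(x) \tag{1.1}$$

without evaluating $A$.

Lunz, Hauptmann, Tarvainen, Schönlieb and Arridge [1] proposed to learn corrections of both $\widetilde A$ and $\widetilde A^*$. They proved that gradient descent approaches the solution of a strongly convex problem (1.1), provided both corrections are accurate along the entire trajectory. To meet this hypothesis they introduced *recursive training*, in which the iterates of the corrected solver become training samples. The samples then depend on the model being trained, and they point out that convergence of this process is unclear [1, Section 5.1].

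We ask whether recursive training can be made to converge, and how few evaluations of $A$ any training method needs. We answer both questions with a scheme that adds one safeguard term to the data fit and uses the current adjoint error as its next training image.

We measure a reconstruction $x$ against a reference image $u$ by its *excess noise* $\Delta(x,u)$. This is the amount by which the residual of $u$ has to be increased for $x$ to be as good as $u$ in (1.1). The reference may be the accurate minimiser or the ground truth. For $\eta\ge\|E\|$ the results are as follows.

1. **Arbitrary data.** The reconstructions $x_t$, each computed before training on its own measurement, satisfy
$$\sum_{t=1}^N\Delta(x_t,u_t)\le 2\eta\operatorname{tr}G^{1/2},\qquad G=(\langle u_s,u_t\rangle)_{s,t\le N}, \tag{1.2}$$
simultaneously for all reference images (Theorem 3.3). For every $G$, this is optimal up to the factor two (Theorem 4.2).

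2. **Random data.** Suppose the second moment operator of the references has eigenvalues $\mu_k$. The minimax expected excess noise on the $N$th measurement lies between $\eta\omega_N/3$ and $2\eta\omega_N$ (Theorems 3.4 and 4.3), where
$$\omega_N\asymp \frac1{\sqrt N}\sum_{k\le N}\sqrt{\mu_k}+\Big(\sum_{k>N}\mu_k\Big)^{1/2}.$$
The classical regularisation estimate holds with the noise level $\delta$ replaced by $\delta+2\eta\omega_N$ (Corollary 3.6).

3. **Cheaper training.** Let $\mu_k\le k^{-1-2a}$ with $0<a<1/2$. If the singular values of $E$ decay like $k^{-s}$, the optimal rate in probability is $N^{-s-a}$ (Section 5.1). If models of accuracy $\epsilon$ are available at cost $\epsilon^{-\gamma}$, with $\gamma\ne1/a$, the optimal training cost for excess noise $\epsilon$ is $\epsilon^{-\max\{1/a,\gamma\}}$ (Section 5.2).

The bounds on $\Delta$ contain no dimension, condition number or regularisation parameter. The error $E$ may be large and non-compact, and $\widetilde A$ may have any kernel.

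The closest works are the following. Aspri, Korolev and Scherzer [2] prove convergence of regularisation with an operator learned from exact input-output pairs whose inputs span a dense subspace; see also the survey [3]. Hauptmann, Korolev and Thorpe [4] avoid recursive training because of its cost, and instead keep the iterates near a manifold of given sample images. Gai, Iglesias, Lu and Werner [5] prove a regularisation property as the surrogate error tends to zero. Iterative corrections for a single measurement are analysed in [6, 7]. Greedy reduced basis methods achieve near-optimal approximation rates, but require accurate solutions as snapshots [8]. To our knowledge, no earlier result gives convergence rates, or matching lower bounds, for a correction trained without images or accurate solutions and used with general convex regularisers.

Several ingredients are known. The safeguard is a subspace version of robust least squares [9] and of the generalised discrepancy [10]. Enriching a subspace by an optimality residual is the idea behind generalised Krylov methods [11] and their recycling variants [12]. Training on self-generated states is familiar from imitation learning [13]. The trace of a matrix square root also appears in the regret of AdaGrad [14], where it is formed from gradients. Hiding an operator behind a rotation is a classical device for lower bounds [15].

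Section 2 describes the learning problem and Section 3 contains the scheme and its analysis. Section 4 proves the lower bounds. Section 5 reduces the training cost, and Appendix A gives faster rates for smooth, strongly convex problems.

### Glossary

| Symbol | Description | Definition |
|---|---|---|
| $A$, $\widetilde A$, $E$ | Accurate model, approximate model, model error | $E=A-\widetilde A$ |
| $\mathcal L$ | Accurate functional | (2.1) |
| $\Delta(x,u)$ | Excess noise of $x$ relative to $u$ | (2.2) |
| $\omega_N$ | Complexity of the image distribution | (2.3) |
| $V$ | Subspace on which $A$ is known | Section 3.1 |
| $\Lambda$, $\eta$ | Safeguarded residual and its weight | (3.1) |
| $\mathcal L_V^*$ | Minimal value of the corrected problem | (3.2) |
| $g$ | Adjoint error | (3.5) |

## 2. Learning a correction from measurements

### 2.1. Problems and training methods

Fix $q\ge1$ and let $\psi(s)=s^q/q$. The usual choice is $q=2$.

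**Assumption 2.1 (Coercivity).** A *problem* consists of $y\in Y$, $\lambda>0$ and a proper, convex, lower semicontinuous $R:X\to[0,\infty]$, such that $x\mapsto\|Ax\|+R(x)$ has bounded sublevel sets.

This is the standard condition under which

$$\mathcal L(x)=\psi(\|Ax-y\|)+\lambda R(x) \tag{2.1}$$

has a minimiser. It covers $\ell^1$ penalties and total variation with box constraints, for example.

A *training method* knows $\widetilde A$ and receives problems in rounds $t=1,2,\dots$. All of $y$, $\lambda$ and $R$ may change between rounds. On receiving a problem, the method must return $x_t$ without using $A$. Between rounds it may evaluate $A$ and $A^*$ at vectors of its choice. It may be randomised and may perform any other computation. The network corrections of [1] are training methods in this sense. All selections are assumed measurable.

**Definition 2.2 (Excess noise).** For a given problem and $x,u\in X$, set

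$$\Delta(x,u)=\inf\big\{s\ge0:\ \mathcal L(x)\le\psi(\|Au-y\|+s)+\lambda R(u)\big\}. \tag{2.2}$$

For $q=1$ this is the excess energy $(\mathcal L(x)-\mathcal L(u))_+$. The basic error estimates of variational regularisation use only that the reconstruction has no larger energy than the ground truth. They therefore continue to hold once $\Delta$ is added to the noise level.

### 2.2. The complexity of the images

The quantity $\operatorname{tr}G^{1/2}$ in (1.2) is the nuclear norm of the operator with columns $u_1,\dots,u_N$. If these have norm at most $D$ and lie within distance $\sigma$ of an $n$-dimensional subspace, then

$$\operatorname{tr}G^{1/2}\le D\sqrt{nN}+N\sigma .$$

For a random image $u$ with $\mathbb E\|u\|^2<\infty$, let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\mathbb E\,u\otimes u$. Define

$$\omega_N=\sup\Big\{\sum_k\sqrt{\theta_k\mu_k}:\ 0\le\theta_k\le\tfrac1N,\ \sum_k\theta_k\le1\Big\}. \tag{2.3}$$

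**Lemma 2.3 (Properties of $\omega_N$).**

(a) Let $H=N^{-1/2}\sum_{k\le N}\sqrt{\mu_k}$ and $T=(\sum_{k>N}\mu_k)^{1/2}$. Then $\max\{H,T\}\le\omega_N\le H+T$. In particular, $\omega_N\to0$.

(b) Let $g$ be a random vector, possibly dependent on $u$. If $\|g\|\le b$ and $\mathbb E\langle g,e\rangle^2\le b^2/N$ for all unit vectors $e$, then $\mathbb E|\langle g,u\rangle|\le b\,\omega_N$.

*Proof.* (a) For the upper bound, use $\theta_k\le1/N$ for $k\le N$ and Cauchy–Schwarz on the remaining terms. Taking $\theta_k=1/N$ for $k\le N$ gives $\omega_N\ge H$. If $T>H$, then $\mu_k\le\mu_N\le H^2/N<T^2/N$ for $k>N$. The weights $\theta_k=\mu_k/T^2$, $k>N$, are thus admissible and give $\omega_N\ge T$. Finally $T\to0$, and $\limsup_N H\le(\sum_{k>n}\mu_k)^{1/2}$ for every fixed $n$.

(b) Let $(\phi_k)$ be an orthonormal eigenbasis and $\theta_k=\mathbb E\langle g,\phi_k\rangle^2/b^2$. These weights are admissible, and

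$$\mathbb E|\langle g,u\rangle|\le\sum_k\mathbb E|\langle g,\phi_k\rangle\langle u,\phi_k\rangle|\le b\sum_k\sqrt{\theta_k\mu_k}.\qquad\square$$

If $\mu_k\lesssim k^{-1-2a}$ with $0<a<1/2$, then $\omega_N\lesssim N^{-a}$. This range is relevant for images with edges. An image on the unit square with values in $[0,1]$ and bounded total variation is approximated by its averages on a grid of $n$ squares with squared $L^2$ error $O(n^{-1/2})$. Any distribution of such images with a uniform bound on the variation therefore satisfies the condition with $a=1/4$.

### 2.3. A toy case: a shift

Fitting all past training samples exactly does not ensure convergence. Let $X=Y=\ell^2(\mathbb Z)$ with the shift $Se_k=e_{k+1}$, and take

$$A=I-2S,\qquad \widetilde A=I,\qquad R=0,\qquad y=e_0 .$$

The operator $A$ has condition number three, and the solution is $-\sum_{k\ge1}2^{-k}e_{-k}$.

Consider the following scheme. In each round, solve the problem with the current correction, then evaluate $A$ at the reconstruction and $A^*$ at the corrected residual. As the next correction, take the operator closest to $\widetilde A$ in Hilbert–Schmidt norm that reproduces all these evaluations.

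By induction, the correction in round $t$ is $I-2SP_t$, where $P_t$ projects onto $\operatorname{span}(e_0,\dots,e_{t-2})$. Indeed, this operator is invertible and maps

$$x_t=\sum_{k=0}^{t-1}2^ke_k$$

to $e_0$. The corrected residual is zero, and the only new training direction is $e_{t-1}$. Both training losses vanish after every round, yet $\|Ax_t-y\|=2^t$.

This scheme trains on final iterates only, so it differs from the one in [1]. It does show the mechanism to be controlled: the solver moves into directions in which the correction has not been tested.

## 3. Safeguarded recursive training

### 3.1. Obtaining the correction

Suppose that $A$ is known on a finite-dimensional subspace $V\subset X$. We split an image into a part $v\in V$, propagated by $A$, and a remainder $x-v$, propagated by $\widetilde A$. The remainder is charged for the error it may cause. For $\eta>0$ define

$$\Lambda(x,v)=\|\widetilde Ax+Ev-y\|+\eta\|x-v\|. \tag{3.1}$$

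The corrected problem is the convex problem

$$\mathcal L_V^*=\min_{x\in X,\ v\in V}\ \psi(\Lambda(x,v))+\lambda R(x). \tag{3.2}$$

It requires no new evaluation of $A$, and its value cannot increase when $V$ grows. If $\eta\ge\|E\|$, then $\|Ax-y\|\le\Lambda(x,v)$. Every minimiser then satisfies $\mathcal L(x)\le\mathcal L_V^*$.

**Lemma 3.1 (Existence and multipliers).** For every $\eta>0$, problem (3.2) has a minimiser $(x,v)$. Write $\Lambda=\Lambda(x,v)$. There are $w\in Y$ and $\nu\in X$ of norm at most one such that

$$\Lambda=\langle w,\widetilde Ax+Ev-y\rangle+\eta\langle\nu,x-v\rangle, \tag{3.3}$$

$$-\psi'(\Lambda)\,h\in\lambda\,\partial R(x),\quad\text{where } h=\widetilde A^*w+\eta\nu, \tag{3.4}$$

$$g:=A^*w-h=E^*w-\eta\nu\ \perp\ V. \tag{3.5}$$

*Proof.* We have $\|Ax-y\|\le\max\{1,\|E\|/\eta\}\Lambda(x,v)$. Hence $\|Ax\|$, $R(x)$ and $\|x-v\|$ are bounded on each sublevel set of the objective. By Assumption 2.1 these sets are bounded. Convexity and lower semicontinuity give a minimiser.

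The function $\Lambda$ is convex and continuous, so the sum and chain rules for subdifferentials apply. They yield subgradients $w$ and $\nu$ of the norm at $\widetilde Ax+Ev-y$ and at $x-v$, respectively, such that (3.4) holds and $\psi'(\Lambda)g\perp V$. Being subgradients of the norm, they have norm at most one and satisfy (3.3). This proves the claim when $\psi'(\Lambda)>0$. Otherwise $\Lambda=0$, and we may take $w=0$ and $\nu=0$. $\square$

Conditions (3.3)–(3.5) involve $E$ only through its restriction to $V$, so $w$ and $\nu$ can be found without evaluating $A$. The vector $h$ is the corrected adjoint applied to the normalised residual $w$. Thus $g$ is the analogue of the vector whose norm is the adjoint loss in [1].

**Algorithm 1.** Set $V_1=\{0\}$. In round $t$:

1. Solve (3.2) with $V=V_t$ to obtain $x_t,v_t,w_t,\nu_t$. Return $x_t$.
2. Evaluate $A^*w_t$ and form $g_t=E^*w_t-\eta\nu_t$.
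3. Evaluate $Ag_t$ and set $V_{t+1}=V_t+\operatorname{span}(g_t)$.

Each round uses the accurate model as often as a single gradient step for (1.1).

### 3.2. Convergence analysis

Inserting $x=u$ in (3.2) gives $\Delta(x_t,u)\le2\eta\operatorname{dist}(u,V_t)$ when $\eta\ge\|E\|$. This is of no direct use, since the algorithm never sees the reference images and $V_t$ need not approximate them. The next lemma shows that only one component of $u$ matters.

**Lemma 3.2 (One direction controls the error).** In the situation of Lemma 3.1, every $u\in X$ satisfies

$$\mathcal L_V^*\le\psi\big(\|Au-y\|+|\langle g,u\rangle|\big)+\lambda R(u).$$

*Proof.* By (3.3) and $g\perp V$,

$$\Lambda=\langle h,x\rangle+\langle g,v\rangle-\langle w,y\rangle=\langle h,x\rangle-\langle w,y\rangle .$$

Since $h=A^*w-g$, it follows that

$$\langle h,u-x\rangle=\langle w,Au-y\rangle-\langle g,u\rangle-\Lambda. \tag{3.6}$$

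Put $s=\|Au-y\|+|\langle g,u\rangle|$. The right-hand side of (3.6) is at most $s-\Lambda$. By (3.4),

$$\lambda R(x)\le\lambda R(u)+\psi'(\Lambda)\langle h,u-x\rangle\le\lambda R(u)+\psi'(\Lambda)(s-\Lambda).$$

Add $\psi(\Lambda)$ and use the convexity inequality $\psi(\Lambda)+\psi'(\Lambda)(s-\Lambda)\le\psi(s)$. $\square$

**Theorem 3.3 (Convergence of recursive training).** Let $\eta\ge\|E\|$. For every sequence of problems, all $u_1,u_2,\dots\in X$ and every $N$, Algorithm 1 satisfies

$$\sum_{t=1}^N\Delta(x_t,u_t)\le2\eta\operatorname{tr}G^{1/2},\qquad G=(\langle u_s,u_t\rangle)_{s,t\le N}.$$

If the $u_t$ lie in a compact set, then $\Delta(x_t,u_t)\to0$.

*Proof.* Since $\mathcal L(x_t)\le\mathcal L^*_{V_t}$, Lemma 3.2 gives $\Delta(x_t,u_t)\le|\langle g_t,u_t\rangle|$. We have $\|g_t\|\le2\eta$. For $s<t$ we also have $g_s\in V_t$ and $g_t\perp V_t$, so the $g_t$ are mutually orthogonal.

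Define $T_u,T_g:\mathbb R^N\to X$ by $T_ue_t=u_t$ and $T_ge_t=\pm g_t$, with the sign of $\langle g_t,u_t\rangle$. Orthogonality gives $\|T_g\|\le2\eta$. By the duality of the operator norm and the nuclear norm,

$$\sum_{t\le N}|\langle g_t,u_t\rangle|=\operatorname{tr}(T_g^*T_u)\le2\eta\operatorname{tr}(T_u^*T_u)^{1/2}.$$

A bounded orthogonal sequence tends weakly to zero, and hence tends to zero uniformly on compact sets. This gives the last claim. $\square$

For random data we can bound the error of the final model on an unseen measurement.

**Theorem 3.4 (Generalisation).** Let $\eta\ge\|E\|$. Suppose that the pairs consisting of problem $t$ and its reference $u_t$ are independent and identically distributed, with $\mathbb E\|u_t\|^2<\infty$. Then

$$\mathbb E\,\Delta(x_N,u_N)\le2\eta\,\omega_N .$$

For a further independent pair, the excess noise of the reconstruction computed with $V_N$ tends to zero almost surely.

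*Proof.* Write $\zeta_t$ for the $t$th pair. Let $\bar\Delta(V,\zeta)$ be defined by (2.2) with $\mathcal L_V^*$ in place of $\mathcal L(x)$. It bounds the excess noise of the reconstruction from above, and it is non-increasing in $V$.

For $t\le N$, the space $V_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. By Lemma 3.2,

$$\mathbb E\bar\Delta(V_N,\zeta_N)\le\mathbb E\bar\Delta(V_t,\zeta_N)=\mathbb E\bar\Delta(V_t,\zeta_t)\le\mathbb E|\langle g_t,u_t\rangle|. \tag{3.7}$$

Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Then $u_\tau$ has the law of $u_1$. For a unit vector $e$, Bessel's inequality gives

$$\mathbb E\langle g_\tau,e\rangle^2=\frac1N\,\mathbb E\sum_{t\le N}\langle g_t,e\rangle^2\le\frac{4\eta^2}N .$$

Now average (3.7) over $t$ and apply Lemma 2.3(b).

For a further independent pair $\zeta$, the sequence $\bar\Delta(V_N,\zeta)$ is non-increasing and its mean tends to zero. It therefore tends to zero almost surely. $\square$

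The algorithm does not depend on the references, so we can choose them freely. Choosing the accurate minimisers gives the conclusion sought in [1], with no hypothesis on training losses.

**Corollary 3.5 (Proximity to the accurate reconstruction).** In Theorem 3.4, let $q=2$ and let $u_t=\hat x_t$ minimise problem $t$. Put $\rho=\|A\hat x_N-y_N\|$ and $\Delta=\Delta(x_N,\hat x_N)$. Then

$$\mathcal L(x_N)-\min\mathcal L\le\rho\Delta+\tfrac12\Delta^2 .$$

If $\mathcal L$ is $m$-strongly convex, then

$$\mathbb E\|x_N-\hat x_N\|\le\frac2{\sqrt m}\Big(\eta\omega_N+\sqrt{\eta\omega_N\,\mathbb E\rho}\Big).$$

*Proof.* The first inequality is (2.2). With strong convexity it gives $\sqrt m\,\|x_N-\hat x_N\|\le\Delta+\sqrt{2\rho\Delta}$. Take expectations and use Cauchy–Schwarz. $\square$

Choosing the ground truths extends the estimate of Burger and Osher [16]. In this case $\omega_N$ depends neither on the noise nor on $\lambda$.

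**Corollary 3.6 (Convergent regularisation).** In Theorem 3.4, let $q=2$ and $u_t=x_t^\dagger$, where $\|Ax_t^\dagger-y_t\|\le\delta$. Assume the source condition $\xi_t=A^*z_t\in\partial R(x_t^\dagger)$ with $\|z_t\|\le\varrho$. Choose $\lambda=(\delta+2\eta\omega_N)/\varrho$. Then the Bregman distance

$$D_N=R(x_N)-R(x_N^\dagger)-\langle\xi_N,x_N-x_N^\dagger\rangle$$

satisfies

$$\mathbb E\sqrt{D_N}\le\sqrt{2\varrho\,(\delta+2\eta\omega_N)} .$$

*Proof.* Let $r=\|Ax_N-y_N\|$ and $\Delta=\Delta(x_N,x_N^\dagger)$. By (2.2) and the source condition,

$$\lambda D_N\le\tfrac12(\delta+\Delta)^2-\tfrac12r^2+\lambda\varrho(r+\delta)\le\tfrac12(\delta+\Delta+\lambda\varrho)^2 .$$

Take square roots and expectations, and insert $\lambda$. $\square$

Once $\eta\omega_N\lesssim\delta$, the corrected model thus obeys the same error estimate as the accurate one, up to a constant.

**Remark 3.7.** The adjoint serves only to decide where the forward model is evaluated next. For the limitations of least squares methods with no access to the adjoint, see [17].

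## 4. Limits of learned corrections

We now bound the performance of arbitrary training methods. Throughout, $U$ and $O$ are independent, uniformly distributed orthogonal $d\times d$ matrices. In each construction, an evaluation of $A$ or $A^*$ amounts to one product with $U$ or $U^*$, and the problems are independent of $U$. We bound averages over $U$ and $O$. Each bound then holds for at least one fixed choice of them.

Let $\mathcal G$ be generated by all randomness other than $U$, including that of the method. Let $\mathcal F_t$ be generated by $\mathcal G$ and the answers received before round $t$. Let $W_t$ be the span of the vectors returned by $U$ and the vectors submitted to $U^*$ before round $t$, and let $\Pi_t$ be the projection onto it. If the method makes at most $K$ evaluations, then $\dim W_t\le K$.

**Lemma 4.1 (Unseen directions).** Let $z$ be $\mathcal G$-measurable. Then $U^*\Pi_tz$ is $\mathcal F_t$-measurable, and the conditional law of $U^*(I-\Pi_t)z$ given $\mathcal F_t$ is symmetric.

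Consequently, if $A=\beta U$ with $\beta>0$, $R=0$, $y_t=\beta z$ and $u_t=U^*z$, then

$$\mathbb E[\Delta(x_t,u_t)\mid\mathcal F_t]\ge\beta\operatorname{dist}(z,W_t),\qquad 
\mathbb P\big(\Delta(x_t,u_t)\ge\beta\operatorname{dist}(z,W_t)\mid\mathcal F_t\big)\ge\tfrac12 . \tag{4.1}$$

*Proof.* Condition on $\mathcal G$, so that the method is deterministic. Suppose that, given the answers so far, $U$ is uniform among the orthogonal matrices for which $U^*$ takes prescribed values on the current span $W$. The next query is a fixed vector, and its answer prescribes $U^*$ in at most one more direction. Conditioning on that answer leaves the uniform law on the resulting smaller set.

By induction, the law of $U$ given $\mathcal F_t$ is invariant under $U\mapsto(2\Pi_t-I)U$. This map fixes $U^*\Pi_tz$ and changes the sign of $U^*(I-\Pi_t)z$.

In the special case, $\Delta(x_t,u_t)=\beta\|a-b\|$ with $a=x_t-U^*\Pi_tz$ and $b=U^*(I-\Pi_t)z$. Here $a$ is $\mathcal F_t$-measurable and $\|b\|=\operatorname{dist}(z,W_t)$. Both claims follow from $\|a-b\|+\|a+b\|\ge2\|b\|$. $\square$

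We need one further observation. Suppose that the problems before round $t$ depend on $O$ only through fewer than $N$ of its columns, not including $Oe_k$. Given $U$, those columns and the randomness other than $O$, the space $W_t$ is fixed. The column $Oe_k$ is then uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence

$$\mathbb E\|\Pi_tOe_k\|^2\le\frac K{d-N}. \tag{4.2}$$

**Theorem 4.2 (Optimality for every configuration of images).** Let $G$ be a positive semidefinite $N\times N$ matrix, let $\eta,\epsilon>0$ and let $K\in\mathbb N$. There are finite-dimensional spaces $X,Y$, an operator $\widetilde A$ and a single regulariser $R$ with the following property.

For every training method using at most $K$ evaluations, there are an operator $A$ with $\|A-\widetilde A\|\le\eta$ and images $u_1,\dots,u_N$ such that:

- the data are $y_t=Au_t$, and $u_t$ minimises problem $t$;
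- $|\langle u_s,u_t\rangle-G_{st}|\le\epsilon$ for all $s,t$;
- $\mathbb E\sum_{t\le N}\Delta(x_t,u_t)\ge\eta\operatorname{tr}G^{1/2}-\epsilon$.

*Proof.* Put $z_t=G^{1/2}e_t\in\mathbb R^N\subset\mathbb R^d$, $c_t=\langle z_t,e_t\rangle$ and $D=\max_t\|z_t\|$. Then $\sum_tc_t=\operatorname{tr}G^{1/2}$.

Take $X=\mathbb R^d\times\mathbb R^d$ and $Y=\mathbb R^d$. For parameters $\rho>\eta D$ and $M>0$, define

$$\widetilde A(x',x'')=Mx',\qquad A(x',x'')=Mx'+\eta Ux''.$$

Let $R$ be the indicator function of the set $\{M\|x'\|\le\rho,\ \|x''\|\le D\}$. Set

$$\ell_t=\eta c_t+\sqrt{\rho^2-\eta^2(\|z_t\|^2-c_t^2)}\ \ge\ \eta c_t+\rho-\eta^2D^2/\rho ,$$

so that $\|\ell_te_t-\eta z_t\|=\rho$. Define

$$y_t=\ell_tOe_t,\qquad u_t=\big(M^{-1}O(\ell_te_t-\eta z_t),\ U^*Oz_t\big).$$

Then $Au_t=y_t$, $R(u_t)=0$ and $|\langle u_s,u_t\rangle-G_{st}|\le\rho^2/M^2$.

If $R(x_t)=\infty$, the excess noise is infinite. Otherwise

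$$\Delta(x_t,u_t)=\|Ax_t-y_t\|\ge\langle y_t-Ax_t,Oe_t\rangle\ge\ell_t-\rho-\eta\langle x_t'',U^*Oe_t\rangle .$$

By Lemma 4.1, the conditional mean of the last inner product is at most $D\|\Pi_tOe_t\|$. With (4.2) we obtain

$$\mathbb E\Delta(x_t,u_t)\ge\eta c_t-\frac{\eta^2D^2}\rho-\eta D\sqrt{\frac K{d-N}} .$$

Sum over $t$. Choose $\rho$ large, and then $M$ and $d$ large. $\square$

**Theorem 4.3 (Minimax lower bound).** Let $(\mu_k)$ be non-negative, non-increasing and summable, let $\eta>0$ and let $N,K\in\mathbb N$. Take $X=Y=\mathbb R^d$ with $d$ sufficiently large, $\widetilde A=0$ and $R=0$.

For every training method using at most $K$ evaluations, there are an invertible $A$ with $\|A\|=\eta$ and an image distribution with eigenvalues at most $\mu_k$ such that, for independent exact data $y_t=Au_t$,

$$\mathbb E\,\Delta(x_N,u_N)\ge\eta\,\omega_N/3 .$$

This remains true if $u_1,\dots,u_{N-1}$ are revealed to the method.

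*Proof.* We may assume $\omega_N>0$. Choose finitely supported weights in (2.3) with $\sum_k\sqrt{\theta_k\mu_k}\ge(1-\epsilon)\omega_N$. Independently for each $t$, let $z_t=\sqrt{\mu_k/\theta_k}\,e_k$ with probability $\theta_k$, for each $k$ with $\theta_k>0$, and let $z_t=0$ otherwise. Take

$$A=\eta U,\qquad u_t=U^*Oz_t,\qquad y_t=\eta Oz_t .$$

For fixed $U$ and $O$, the images are independent and have the required eigenvalues.

Consider the event that index $k$ is drawn in round $N$ and in no earlier round. Its probability is $\theta_k(1-\theta_k)^{N-1}\ge\theta_k/\mathrm e$. Conditionally on this event, (4.2) gives

$$\mathbb E\operatorname{dist}(Oe_k,W_N)\ge\mathbb E\operatorname{dist}(Oe_k,W_N)^2\ge1-\frac K{d-N}.$$

By (4.1),

$$\mathbb E\Delta(x_N,u_N)\ge\frac\eta{\mathrm e}\Big(1-\frac K{d-N}\Big)(1-\epsilon)\,\omega_N .$$

This exceeds $\eta\omega_N/3$ for small $\epsilon$ and large $d$. Revealing $u_t=\eta^{-2}A^*y_t$ amounts to one more evaluation per round, and $K$ was arbitrary. $\square$

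These two theorems limit the number of measurements and allow any fixed number of evaluations. The next result limits only the evaluations.

**Proposition 4.4 (Unlimited measurements).** Let $a,\beta>0$, let $K\ge0$ be an integer and put $d=4K+1$. Take $\widetilde A=0$, $R=0$ and $A=\beta U$. Let $u_t=U^*z_t$ and $y_t=Au_t$, where the $z_t$ are independent and uniform on $\{d^{-a}e_1,\dots,d^{-a}e_d\}$.

Then $\mu_k\le k^{-1-2a}$, and every method using at most $K$ evaluations satisfies, in every round,

$$\mathbb P\big(\Delta(x_t,u_t)\ge\beta d^{-a}/\sqrt2\big)\ge\tfrac14 .$$

*Proof.* The non-zero eigenvalues are $d$ copies of $d^{-1-2a}$. Since $z_t$ is independent of $W_t$, we have $\mathbb E\|\Pi_tz_t\|^2\le d^{-2a}/4$. By Markov's inequality, $\operatorname{dist}(z_t,W_t)^2\ge d^{-2a}/2$ with probability at least $1/2$. Now apply (4.1). $\square$

**Remark 4.5.** Nonlinear corrections are motivated in [1, Section 2.2] by the nonlinear shape of the set of images. The Gram matrix determines a configuration of images up to isometry, so Theorem 4.2 applies equally to samples from a low-dimensional manifold. A substantially better guarantee must use more than this shape, for example locality of $E$ or the form of a particular regulariser.

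## 5. Computational considerations

### 5.1. Model errors with decaying singular values

A bound on $\|E\|$ may be unavailable, or it may be dominated by a few directions. Let

$$s_{n+1}=\inf\{\|E-F\|:\operatorname{rank}F\le n\}.$$

For compact $E$ these are the singular values. We now run the scheme with a smaller $\eta$ and remove large directions of $E$ when they appear. The idea of making a low-rank update whenever an optimistic bound fails is taken from Karmarkar, O'Carroll and Sidford [18], who use it for a single matrix game.

Keep a second subspace $Z_t$ on which $A$ is known, with $Z_1=\{0\}$ and projection $P_t$. In round $t$, replace $\widetilde A$ and $E$ in (3.2) by

$$\widetilde A_t=\widetilde A+EP_t,\qquad E_t=E(I-P_t).$$

After returning $x_t$, use two evaluations to test whether

$$\|E_t(x_t-v_t)\|\le\eta\|x_t-v_t\|\quad\text{and}\quad\|E_t^*w_t\|\le\eta. \tag{5.1}$$

If the test passes, add $g_t=E_t^*w_t-\eta\nu_t$ to $V_t$ as before.

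If it fails, then $\|E_tz\|>\eta\|z\|$ for $z=x_t-v_t$ or for $z=E_t^*w_t$. In the second case this follows from $\|E_tz\|\ge\langle E_tz,w_t\rangle=\|z\|^2$. Put $b_t=(I-P_t)z$, and add $b_t$ and $E^*Eb_t$ to $Z_t$. This takes at most three further evaluations.

**Theorem 5.1 (Training with a small safeguard).** Let $\eta>0$ and $\eta\ge s_{n+1}$. Then at most $n$ rounds fail, and $N$ rounds use at most $3N+2n$ evaluations. The bound (1.2) holds for the sum over the passing rounds.

For data as in Theorem 3.4, an independent uniform index $\tau\in\{1,\dots,N\}$ and every $\theta>0$,

$$\mathbb P\big(\Delta(x_\tau,u_\tau)>2\eta\omega_N/\theta\big)\le\theta+n/N .$$

*Proof.* In a failing round, $\|Eb_t\|>\eta\|b_t\|$. For failing rounds $s<t$, the vector $b_t$ is orthogonal to both $b_s$ and $E^*Eb_s$. Hence the $b_t$ are mutually orthogonal, and so are the $Eb_t$.

After $n+1$ failures, $E$ would therefore be bounded below by some $\eta'>\eta$ on an $(n+1)$-dimensional subspace. Every operator of rank at most $n$ vanishes on a unit vector of that subspace. This gives $s_{n+1}\ge\eta'$, a contradiction.

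In a passing round, (5.1) gives $\mathcal L(x_t)\le\mathcal L^*_{V_t}$ and $\|g_t\|\le2\eta$. Lemmas 3.1 and 3.2 hold for every $\eta>0$. Setting $g_t=0$ in failing rounds, we can thus repeat the proof of Theorem 3.3 for the passing rounds.

As in the proof of Theorem 3.4, $\mathbb E|\langle g_\tau,u_\tau\rangle|\le2\eta\omega_N$. Round $\tau$ fails with probability at most $n/N$, and Markov's inequality completes the proof. $\square$

Problem $\tau$ is independent of the model used in that round. The last bound is therefore a guarantee on unseen data for a model selected at random from the training run.

Suppose that $s_k\le k^{-s}$ and $\mu_k\le k^{-1-2a}$, with $s\ge0$ and $0<a<1/2$. Choosing $n=\lfloor\theta N\rfloor$ and $\eta=(\theta N)^{-s}$ gives

$$\Delta(x_\tau,u_\tau)\le C_{a,s,\theta}\,N^{-s-a}$$

with probability at least $1-2\theta$, using $O(N)$ evaluations. Proposition 4.4 with $\beta=d^{-s}$ shows that this order is optimal.

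### 5.2. Training on a hierarchy of models

Often there are intermediate models between $\widetilde A$ and $A$. Following the multilevel Monte Carlo principle [19], we use the expensive levels rarely.

Write $E=\sum_{j=1}^JE_j$, with positive bounds $\eta_j\ge\|E_j\|$. For each level keep a subspace $V^j$, initially $\{0\}$, on which $E_j$ is known. Replace (3.1) by

$$\Lambda=\Big\|\widetilde Ax+\sum_jE_jv^j-y\Big\|+\sum_j\eta_j\|x-v^j\|,\qquad v^j\in V^j .$$

This still bounds $\|Ax-y\|$. The proof of Lemma 3.1 gives a minimiser and multipliers $w,\nu^1,\dots,\nu^J$ with

$$g^j:=E_j^*w-\eta_j\nu^j\perp V^j .$$

Let $N_1,\dots,N_J$ divide $N$. For each $j$, cut the $N$ rounds into $N_j$ consecutive blocks of equal length. At the end of each block, choose one of its rounds $t$ uniformly and independently, compute $g_t^j$, and add it to $V^j$. The update after the last block need not be carried out.

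**Theorem 5.2 (Multilevel training).** For data as in Theorem 3.4, this scheme evaluates each of $E_j$ and $E_j^*$ at most $N_j-1$ times, and

$$\mathbb E\,\Delta(x_N,u_N)\le2\sum_{j=1}^J\eta_j\,\omega_{N_j}.$$

*Proof.* Put $h=\widetilde A^*w+\sum_j\eta_j\nu^j$ and $g=\sum_jg^j$. Then $h=A^*w-g$ and (3.4) holds. Since $g^j\perp V^j$, we again have $\Lambda=\langle h,x\rangle-\langle w,y\rangle$. These are the only facts used in Lemma 3.2, so its conclusion holds.

The spaces increase with $t$, and those used in round $t$ are independent of the pairs from round $t$ onwards. Hence (3.7) holds as well. Averaging it over a uniform index $\tau$ gives

$$\mathbb E\Delta(x_N,u_N)\le\sum_j\mathbb E|\langle g^j_\tau,u_\tau\rangle|.$$

Fix $j$. Within a block $V^j$ is constant and contains the vectors chosen from earlier blocks. The $N_j$ chosen vectors are therefore orthogonal, with norms at most $2\eta_j$. Each choice is uniform and is made after its block has ended. For every unit vector $e$ it follows that

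$$\mathbb E\langle g_\tau^j,e\rangle^2=\frac1{N_j}\,\mathbb E\sum_{t\text{ chosen}}\langle g_t^j,e\rangle^2\le\frac{4\eta_j^2}{N_j}.$$

Apply Lemma 2.3(b) to each level. $\square$

**Corollary 5.3 (Optimal training cost).** Let $A_0=\widetilde A,A_1,A_2,\dots$ satisfy $\|A-A_j\|\le2^{-j}$. Suppose that only these models can be evaluated, and that an evaluation of $A_j$ or $A_j^*$ costs $2^{\gamma j}$ for $j\ge1$. Let $\mu_k\le k^{-1-2a}$, where $0<a<1/2$, $\gamma>0$ and $\gamma\ne1/a$.

Then the least evaluation cost that guarantees expected excess noise at most $\epsilon$ on an unseen problem, throughout this class, has order

$$\epsilon^{-\max\{1/a,\ \gamma\}}\qquad(\epsilon\to0).$$

*Proof.* For the upper bound take $E_j=A_j-A_{j-1}$ for $j<J$, $E_J=A-A_{J-1}$ and $\eta_j=3\cdot2^{-j}$. Choose $\alpha$ strictly between $\gamma$ and $1/a$. Set $N_j=2^{\lceil\alpha(J-j)\rceil}$ and $N=N_1$. Since $N_J=1$, the operator $A$ is never evaluated. Up to constants, the error and the cost are at most

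$$2^{-J}\sum_{i=0}^{J-1}2^{(1-a\alpha)i}\qquad\text{and}\qquad2^{\gamma J}\sum_{i=0}^{J-1}2^{(\alpha-\gamma)i}.$$

For $\gamma<\alpha<1/a$ these are $O(2^{-a\alpha J})$ and $O(2^{\alpha J})$. For $1/a<\alpha<\gamma$ they are $O(2^{-J})$ and $O(2^{\gamma J})$. Choosing $J$ to make the error of order $\epsilon$ gives the stated cost.

For the lower bound, fix a budget $C\ge1$ and a level $j\ge1$. Use Proposition 4.4 with $\beta=2^{-j}$, taking $A_i=0$ for $i<j$ and $A_i=A$ for $i\ge j$. At most $K=\lfloor C2^{-\gamma j}\rfloor$ evaluations are informative, so

$$\epsilon\ge2^{-j}(4K+1)^{-a}/6 .$$

The choice $j=1$ gives $\epsilon\gtrsim C^{-a}$. The least $j$ with $2^{\gamma j}>C$ gives $K=0$ and $\epsilon\gtrsim C^{-1/\gamma}$. $\square$

When $\gamma>1/a$, training for the entire distribution costs as much as a bounded number of evaluations of the model of accuracy $\epsilon$.

**Remark 5.4 (Monte Carlo models).** The conclusion of [1] suggests applications in which $A$ comes from photon simulations. Suppose that $n=\dim X+\dim Y$ is finite and that $E=\mathbb ES$ for a random matrix with $\|S\|\le b$. Let $A_j$ be $\widetilde A$ plus the mean of $4^j$ stored independent realisations of $S$. The matrix Hoeffding inequality [20, Theorem 1.3], applied to the self-adjoint dilation, gives

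$$\mathbb P(\|A-A_j\|\ge r)\le n\exp\big(-4^jr^2/(32b^2)\big).$$

With high probability, the levels $j\le J$ thus form a hierarchy with $\gamma=2<1/a$, up to a logarithmic factor in the errors. Up to logarithms, $\epsilon^{-1/a}$ applications of single realisations suffice. This is the order that would be needed if every application were exact.

## 6. Conclusion

We have shown that recursive training converges once the data fit is safeguarded and the adjoint error is used as the next training image. Each measurement then costs one forward and one adjoint evaluation. The error depends only on the size of the model error and on the complexity of images that the method never observes. The guarantees are optimal among all training methods, up to constant factors.

The results concern the correction (3.2). They do not establish convergence of stochastic gradient training for the networks in [1]. We have counted evaluations of the accurate and intermediate models, and have assumed that the cheap convex problem is solved exactly. The scheme stores one image and one measurement vector per round, and we have not tested it numerically.

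The lower bounds are worst-case statements over unstructured model errors in high dimension. It remains open how much can be gained from locality or translation invariance of $E$, which convolutional networks are designed to exploit. It is also open whether Lemma 3.2 has a useful analogue for nonlinear forward operators.

## Appendix A. Faster rates for smooth problems

For non-zero images, $\omega_N$ cannot decay faster than $N^{-1/2}$. For smooth, strongly convex problems, Algorithm 1 also benefits from faster approximability of the accurate minimisers.

**Proposition A.1 (Number of inaccurate reconstructions).** Let $q=2$ and $\eta\ge2\|E\|$. Suppose that in every round $\lambda R$ has an $L$-Lipschitz gradient on $X$ and $\mathcal L$ is $m$-strongly convex. Put

$$M=\|A\|^2+L,\qquad\kappa=4M\big(m^{-1}+4\eta^{-2}\big).$$

Assume that the minimisers $\hat x_t$ have norm at most $D>0$ and lie within distance $\sigma>0$ of an $n$-dimensional subspace $S$. Then $\|x_t-\hat x_t\|\le2\sqrt\kappa\,\sigma$ in all but at most

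$$8\kappa n\log(1+D^2/\sigma^2)$$

rounds.

*Proof.* Let $p_t=g_t/\|g_t\|$, with $p_t=0$ if $g_t=0$, and let $c_t=|\langle p_t,\hat x_t\rangle|$. We first show that

$$\|x_t-\hat x_t\|+\|x_t-v_t\|\le\sqrt\kappa\,c_t. \tag{A.1}$$

Drop the index $t$. Write $F=\lambda R$, $r=\Lambda w$ and $\hat r=A\hat x-y$, and set

$$\Gamma=\mathcal L_V^*-\mathcal L(\hat x)\ge0,\qquad B=F(\hat x)-F(x)-\langle\nabla F(x),\hat x-x\rangle\ge0 .$$

By (3.4), $\nabla F(x)=-\Lambda h$. Inserting (3.6) with $u=\hat x$, and using $\|r\|\le\Lambda$, we obtain

$$\Gamma+B+\tfrac12\|r-\hat r\|^2\le\Lambda\|g\|\,c=:T .$$

The optimality of $\hat x$ gives

$$\Lambda g=A^*(r-\hat r)+\nabla F(x)-\nabla F(\hat x).$$

Smoothness and convexity give $\|\nabla F(x)-\nabla F(\hat x)\|^2\le2LB$. By Cauchy–Schwarz, $\Lambda\|g\|\le\sqrt{2MT}$, and hence $\Gamma\le T\le2Mc^2$.

On the other hand, $\Lambda\ge\|Ax-y\|+\frac\eta2\|x-v\|$, so

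$$\Gamma\ge\frac m2\|x-\hat x\|^2+\frac{\eta^2}8\|x-v\|^2 .$$

Another application of Cauchy–Schwarz proves (A.1).

Now let $\mathcal B$ be any finite set of rounds with $\|x_t-\hat x_t\|>2\sqrt\kappa\,\sigma$. By (A.1), $c_t>2\sigma$ in these rounds. Let $z_t$ and $a_t$ be the projections of $\hat x_t$ and $p_t$ onto $S$. On $S$ define

$$H_t=(\sigma/D)^2I+\sum_{j\in\mathcal B,\ j\ge t}a_j\otimes a_j .$$

For $t\in\mathcal B$ we have $|\langle a_t,z_t\rangle|\ge c_t-\sigma\ge c_t/2$. The vectors $p_j$ with $j\in\mathcal B$ and $j\ge t$ are orthonormal and orthogonal to $V_t$. Bessel's inequality, (A.1) and $\kappa\ge4$ therefore give

$$\langle H_tz_t,z_t\rangle\le\sigma^2+\operatorname{dist}(z_t,V_t)^2\le\sigma^2+(\sqrt\kappa\,c_t+\sigma)^2\le2\kappa c_t^2 .$$

By Cauchy–Schwarz, $\langle H_t^{-1}a_t,a_t\rangle\ge1/(8\kappa)$. Hence, for $t\in\mathcal B$,

$$\det H_{t+1}=\big(1-\langle H_t^{-1}a_t,a_t\rangle\big)\det H_t\le\mathrm e^{-1/(8\kappa)}\det H_t .$$

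All the $H_t$ lie between $(\sigma/D)^2I$ and $(1+(\sigma/D)^2)I$. It follows that $|\mathcal B|\le8\kappa n\log(1+D^2/\sigma^2)$. $\square$
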